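\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{A sharp dimension barrier for the Semi-Definite Programming embedding of Gaussian clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate the clustering method of Chr\'etien, Dombry and Faivre can be made by tuning its affinity function and its mass parameter. For $n$ points in spherical Gaussian clusters at distance $\Delta$ in dimension $d\ge 9\log n$, the best error exponent is
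$\min\{\Delta^2/8,\ \frac12(\Delta^2-d\log(1+\Delta^2/d))\}$.
The lower bound holds for a class of affinities that contains every nonconstant radial kernel which is continuous and positive definite in all dimensions, and the tuning may depend on the data. The Gaussian affinity attains the bound. A sharp threshold for exact recovery follows in every dimension. The method is information-theoretically optimal up to $d\approx10.9\log n$ and not beyond, and for $d\gg\log n$ its threshold is $\Delta^2\sim2\sqrt{d\log n}$.
\end{abstract}

\section{Introduction}

\subsection{Motivations}
An embedding that prepares data for clustering should contract each cluster and keep different clusters apart. Chr\'etien, Dombry and Faivre \cite{CDF} build one from the pairwise distances. They apply an affinity function $f$ to the distances, estimate the cluster matrix with the Semi-Definite Program (SDP) of Gu\'edon and Vershynin \cite{GV}, and take the leading eigenvectors of the estimate. Their error bound is inversely proportional to a signal-to-noise ratio, and they recommend the method for data of very high dimension.

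The user has two things to choose: the function $f$, including its bandwidth, and the total mass $\lambda$ of the estimate. We ask how small the error can be when both are chosen as well as possible. The answer depends on the dimension, because the program has a single mass constraint, which must serve for the centre and the outskirts of a cluster alike.

\subsection{Recent advances in clustering}
For spherical clusters of unit variance at distance $\Delta$, no method has an error exponent larger than $\Delta^2/8$; see Lu and Zhou \cite{LZ} and Ndaoud \cite{Nd}. Relaxations that constrain \emph{every row sum} of the unknown matrix are now well understood. Exponential error bounds are due to Fei and Chen \cite{FC} and to Giraud and Verzelen \cite{GiV}. For the $K$-means relaxation, X.~Chen and Yang \cite{CY} found the threshold for exact recovery, and J.~Chen and Yang \cite{CY2} recently found the sharp error exponent. With a fixed number of comparable clusters, the threshold is $\Delta^2\sim8\log n$ as long as $d=o(n\log n)$. Kernel versions with row constraints are studied in \cite{YS,VG}.

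Less is known without row constraints. The closest work is that of Srivastava, Sarkar and Hanasusanto \cite{SSH}, on a penalized variant of the program with Gaussian affinity. They obtain an error $e^{-c\Delta^2}$, with a constant that is not sharp, once $\Delta$ exceeds a multiple of $\sqrt d$. In high dimension they apply PCA first. The scale $\Delta\approx d^{1/4}$ is familiar from algorithms that compare distances one at a time \cite{AK}. An SDP pools all the distances, however, and the results above show that it can go far below that scale. We know of no earlier lower bound for the method of \cite{CDF} beyond those valid for all methods.

\subsection{The Gaussian Cluster Model}
The set $\{1,\dots,n\}$ is partitioned into clusters $\cC_1,\dots,\cC_K$ of sizes $n_k\ge\alpha n$, and $k_i$ is the label of $i$. We observe
\[
x_i=\mu_{k_i}+\xi_i,\qquad \xi_1,\dots,\xi_n\ \text{independent }\mathcal N(0,I_d).
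\]
We write $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|>0$ and $D_{ij}=\|x_i-x_j\|^2$. The means are \emph{equidistant} if all their mutual distances equal $\Delta$, which is automatic when $K=2$. The partition is uniformly random among those with the given sizes. This only serves to hide it from the statistician, and outside Appendix~\ref{app:info} we condition on it.

The numbers $K\ge2$ and $\alpha>0$ are fixed, while $d$, the sizes and the means may depend on $n$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that depend only on parameters declared fixed.

\subsection{Our contribution}
First, we prove a lower bound on the error that no tuning within a large class of affinities can avoid. Second, we show that the Gaussian affinity attains it if $\lambda$ is taken slightly above its true value. Together these give the threshold for exact recovery in every dimension. Third, we show that in high dimension no strictly decreasing affinity improves the order of this threshold, and that the relaxation is never tight near it.

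Testing optimality against explicit competitors is a standard source of necessary conditions for an SDP; see for instance \cite{HWX}. The obstruction we find resembles the localization of unnormalized spectral clustering on points of low degree \cite{LBB}. The main new ingredient is a comparison, at all distance scales at once, between the degree of an outlying point and the cost of separating two clusters.

\subsection{Structure of the paper}
The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:formulae} computes the threshold. Standard probabilistic tools are collected in the appendices.

\section{Main results}\label{sec:main}

\subsection{The Semi-Definite Program}
Let $A_{ij}=f(\|x_i-x_j\|)$, and let $\cM$ be the set of positive semi-definite $n\times n$ matrices with nonnegative entries and unit diagonal. For $\lambda\in[n,n^2]$, the program of \cite{CDF} is
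\begin{equation}\label{SDP}
\text{maximize }\langle A,Z\rangle\quad\text{subject to}\quad Z\in\cM,\quad\langle Z,1_{n\times n}\rangle=\lambda .
\end{equation}
Its target is the cluster matrix $\bar Z_{ij}=1_{\{k_i=k_j\}}$, whose mass is $\lambda_0=\sum_kn_k^2$. As in \cite{CDF}, a solution is rounded at $1/2$. We measure the proportion of points that must be discarded for the rounding to be correct:
\[
\err(Z)=\frac1n\min\big\{|T|:\ 1_{\{Z_{ij}>1/2\}}=\bar Z_{ij}\ \text{for all }i,j\notin T\big\}.
\]
\emph{Exact recovery} means $\err(Z)=0$. The two losses used in \cite{CDF} are the proportion $\pi_n$ of wrongly rounded pairs and the entrywise norm $\|Z-\bar Z\|_1$. They satisfy
\begin{equation}\label{losses}
\frac{\pi_n}2\le\err(Z)\le\frac{49}{\alpha^2n^2}\,\|Z-\bar Z\|_1 .
\end{equation}
The first inequality is immediate and the second is proved in Lemma~\ref{lem:round}. So our upper bound applies to $\pi_n$, and our lower bounds apply to $\|Z-\bar Z\|_1$.

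Fix $a\ge2$, and let
\[
\cF_a=\{f:\ f(r)=G(r^a)\text{ with $G$ convex and strictly decreasing}\}.
\]
These classes increase with $a$. They contain all the affinities proposed in \cite{CDF}, at every bandwidth: $e^{-(r/h_0)^b}$ lies in $\cF_{\max(b,2)}$, while $(1+r/h_0)^{-b}$ and $(1+e^{r/h_0})^{-b}$ lie in $\cF_2$. By Schoenberg's theorem \cite{Sch}, a continuous radial kernel that is positive definite in all dimensions is a mixture of Gaussian kernels. Unless it is constant, it lies in $\cF_2$.

\subsection{Motivation for the exponent}
Put $\varphi(x)=x-\log(1+x)$ and
\begin{equation}\label{rate}
H=\frac d2\,\varphi\Big(\frac{\Delta^2}d\Big),\qquad R=R(d,\Delta)=\min\Big\{\frac{\Delta^2}8,\ H\Big\}.
\end{equation}
We have $R=\Delta^2/8$ if and only if $\Delta^2\ge x_*d$, where $x_*\approx0.7336$ is the positive root of $\log(1+x)=3x/4$.

Here is the intuition for $H$. A typical point of $\cC_2$ lies at squared distance about $d+\Delta^2$ from $\mu_1$. A proportion roughly $e^{-H}$ of $\cC_1$ lies farther from $\mu_1$ than that, and so has even less affinity with $\cC_1$. The mass constraint charges the same price for every entry of $Z$. A price high enough to keep $\cC_2$ away from $\cC_1$ should therefore detach these points too. The difficulty is that for a narrow affinity the objective is dominated by a few very close pairs, on which a small value of $\err(Z)$ gives no direct information.

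\subsection{Main results}
Our main result is the lower bound.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$ and $a\ge2$, and let $\omega_n\to\infty$. Assume that the means are equidistant, that $(1+\varepsilon)R\le\log n$, and that $d\ge9\log n$ or $\Delta^2\ge x_*d$. Let $f\in\cF_a$, $\lambda$ and a solution $\widehat Z$ of \eqref{SDP} be selected by any rule that uses the data, the means and the cluster sizes. Then w.h.p.
\[
\err(\widehat Z)\ge\exp\big(-(1+\varepsilon)R-\omega_n\big).
\]
\end{theorem}

Since $R\le\Delta^4/(4d)$, no such tuning is consistent when $\Delta=O(d^{1/4})$ and $d\ge9\log n$. The next theorem shows that the exponent $R$ is attained, for every configuration of the means.

\begin{theorem}\label{thm:upper}
Fix $\varepsilon\in(0,1)$, $\eta\in(0,\alpha^2/100]$ and $L\ge(3/\varepsilon)\log(2000/\alpha)$. Take
\[
f(r)=\exp(-Lr^2/\Delta^2),\qquad\lambda=\lambda_0+\eta n^2 .
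\]
If $R\to\infty$, then w.h.p.\ every solution of \eqref{SDP} satisfies $\err(\widehat Z)\le e^{-(1-\varepsilon)R}$.
\end{theorem}

For exact recovery the two bounds match with no condition on $d$.

\begin{corollary}\label{cor}
Define $\Delta_*$ by $R(d,\Delta_*)=\log n$, and fix $\varepsilon\in(0,1)$. If $\Delta\ge(1+\varepsilon)\Delta_*$, the tuning of Theorem~\ref{thm:upper} with $L$ large enough gives exact recovery w.h.p. If $\Delta\le(1-\varepsilon)\Delta_*$ and the means are equidistant, every rule as in Theorem~\ref{thm:lower} fails to give exact recovery w.h.p.
\end{corollary}

When $d\gg\log n$ we have $\Delta_*^2\sim2\sqrt{d\log n}$. Dropping the convexity assumption could improve this by a constant factor at most.

\begin{theorem}\label{thm:mono}
Fix $\varepsilon\in(0,1)$. Assume that the means are equidistant and that $d/\log n\to\infty$. Then w.h.p.\ the following hold simultaneously for all strictly decreasing $f$ and all $\lambda$.
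\begin{itemize}
\item[(i)] If $\Delta^2\le\frac15\sqrt{d\log n}$, no solution of \eqref{SDP} gives exact recovery.
\item[(ii)] If $\Delta^2\le(4-\varepsilon)\sqrt{d\log n}$, then $\bar Z$ is not a solution of \eqref{SDP}.
\end{itemize}
\end{theorem}

\begin{remark}
If $\Delta^2/\sqrt{d\log n}$ tends to a limit in $(2,4)$, rounding can thus be exact although no strictly decreasing affinity makes the relaxation tight. In particular, a dual certificate for $\bar Z$ cannot prove Corollary~\ref{cor}. A related gap between tightness and recovery in block models is studied in \cite{GFL}. Some restriction on a data-dependent $f$ is unavoidable, because the distances are distinct and an arbitrary $f$ can encode any clustering.
\end{remark}

Theorem~\ref{thm:lower} rests on a structural statement, which holds even if the tuning uses the true labels. Say that $Z$ is \emph{separating} if there is a set $T$ with $|T|\le\alpha n/120$ such that $Z_{ij}\le1/2$ for all $i\in\cC_1\setminus T$ and $j\in\cC_2\setminus T$.

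\begin{proposition}\label{prop}
Fix $a\ge2$. Assume that the means are equidistant, $d\ge9\log n$ and $1\le\Delta^2\le d$. Let $M\to\infty$ with $M^2=o(\log n)$, put
\begin{equation}\label{defp}
p=\PP\big(\chi^2_{d-K+1}\ge d+\Delta^2+3M\sqrt d\big),
\end{equation}
and assume $np\to\infty$. Then w.h.p.\ there is a set $\cO$ of at least $np/2$ points such that, for all $f\in\cF_a$, all $\lambda$ and all separating solutions $Z$ of \eqref{SDP},
\[
\sum_{j\ne i}Z_{ij}\le\frac{Cn}M\qquad\text{for every }i\in\cO .
\]
\end{proposition}

Every tuning that separates the clusters therefore loses the same points. If $v$ is a unit eigenvector of $Z$ with an eigenvalue of order $n$, the Cauchy--Schwarz inequality gives $v_i=o(n^{-1/2})$ on $\cO$. At its natural scale, the embedding sends these points to the origin.

\section{Proofs}\label{sec:proofs}

\subsection{Two deterministic lemmas}
We write $Z\in\cM$ as the Gram matrix of unit vectors $u_1,\dots,u_n$, so that $1-Z_{ij}=\frac12\|u_i-u_j\|^2$. We put $\bar u_k=n_k^{-1}\sum_{i\in\cC_k}u_i$.

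\begin{lemma}\label{lem:round}
Let $\gamma=\|Z-\bar Z\|_1/(\alpha n)^2$. Then $1-\|\bar u_k\|^2\le\gamma$. If $\gamma\le1/5$, the rounding is correct on all pairs of points that satisfy $\|u_i-\bar u_{k_i}\|\le1/7$. In all cases $\err(Z)\le49\gamma$.
\end{lemma}
\begin{proof}
The average of $Z$ over $\cC_k\times\cC_l$ is $\langle\bar u_k,\bar u_l\rangle$. Hence $1-\|\bar u_k\|^2\le\gamma$, and $\langle\bar u_k,\bar u_l\rangle\le\gamma$ for $k\ne l$. Two points as in the statement have $Z_{ij}\ge1-2/49$ if $k_i=k_j$, and $Z_{ij}\le1/5+2/7<1/2$ otherwise. The average of $\|u_i-\bar u_k\|^2$ over $\cC_k$ is $1-\|\bar u_k\|^2$, so Markov's inequality gives the last claim for $\gamma\le1/5$. For larger $\gamma$ it is trivial.
\end{proof}

\begin{lemma}\label{lem:mult}
If $Z$ solves \eqref{SDP} with $n<\lambda<n^2$, there is a real $\theta$ such that
\begin{equation}\label{opt}
\sum_{i\ne j}(A_{ij}-\theta)(Z'_{ij}-Z_{ij})\le0\qquad\text{for all }Z'\in\cM .
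\end{equation}
\end{lemma}
\begin{proof}
The value of \eqref{SDP} is a concave function of $\lambda\in[n,n^2]$. Take for $\theta$ a supergradient at $\lambda$.
\end{proof}

For $\lambda=n$ and $\lambda=n^2$ the only feasible matrices are $I_n$ and $1_{n\times n}$, for which all our lower bounds are trivial. We exclude these two values from now on.

For the lower bounds we split the affinity at a level $t_1$. Let $F(t)=f(\sqrt t)$ and
\[
W_{ij}=\big(F(D_{ij})-F(t_1)\big)_+,\qquad V_{ij}=\big(F(t_1)-F(D_{ij})\big)_+,\qquad\beta=\theta-F(t_1).
\]
Then \eqref{opt} reads
\begin{equation}\label{merge}
\sum_{i\ne j}(W_{ij}-V_{ij})(Z'_{ij}-Z_{ij})\le\beta\sum_{i\ne j}(Z'_{ij}-Z_{ij}).
\end{equation}
Replacing one vector $u_i$ by a unit vector orthogonal to all the others gives
\begin{equation}\label{shed}
\beta\sum_{j\ne i}Z_{ij}\le\sum_{j\ne i}W_{ij}\qquad\text{for every }i .
\end{equation}
If $F$ is continuous and decreasing on $(0,\infty)$, and $\nu=-\mathrm dF$, then for $i\ne j$
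\begin{equation}\label{layer}
W_{ij}=\int_0^{t_1}1_{\{D_{ij}\le t\}}\,\nu(\mathrm dt),\qquad V_{ij}=\int_{t_1}^\infty1_{\{D_{ij}\ge t\}}\,\nu(\mathrm dt).
\end{equation}

\subsection{Proof of Proposition \ref{prop}}
The proof has five steps. All the random events in it are defined without reference to $f$, $\lambda$ or $Z$.

\subsubsection*{Step 1: two radii}
Let $\Pi_t(s)=\PP(\|\xi-x\|^2\le t)$, where $\xi\sim\mathcal N(0,I_d)$ and $\|x\|^2=s$. This is the distribution function of a noncentral $\chi^2$ variable with mean $d+s$ and variance $2d+4s$. Put
\[
s_0=d+\Delta^2,\quad s_1=s_0+3M\sqrt d,\quad t_0=d+s_0+M\sqrt d,\quad t_1=t_0+M\sqrt d .
\]
For large $n$ we have $s_1\le3d$, and Chebyshev's inequality gives $\Pi_{t_0}(s_0)\ge1/2$ and $\Pi_{t_1}(s_1)\le14/M^2$. By fact (A1) of Appendix~\ref{app:tools}, the ratio $\Pi_t(s_1)/\Pi_t(s_0)$ is nondecreasing in $t$. Hence
\begin{equation}\label{ratio}
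\Pi_t(s_1)\le28M^{-2}\,\Pi_t(s_0)\qquad\text{for all }t\le t_1 .
\end{equation}

\subsubsection*{Step 2: outlying points have few neighbours}
Call $i$ \emph{outlying} if the squared distance from $x_i$ to the affine hull of the means is at least $s_1$. These events are independent and have probability $p$, so w.h.p.\ at least $3np/4$ points are outlying.

Let $\deg_t(i)=\#\{j\ne i:D_{ij}\le t\}$. Given an outlying $x_i$, the variables $D_{ij}$, $j\in\cC_l\setminus\{i\}$, are i.i.d.\ with distribution function at most $\Pi_t(s_1)$. Apply Daniels' inequality (A2) in each cluster. With conditional probability at least $1-K/M$, we get $\deg_t(i)\le Mn\Pi_t(s_1)$ for all $t$. Let $\cO$ be the set of outlying points for which this holds. By Markov's inequality, $|\cO|\ge np/2$ w.h.p. With $\delta=28/M$, \eqref{ratio} gives
\begin{equation}\label{degree}
\deg_t(i)\le\delta n\,\Pi_t(s_0)\qquad\text{for all }i\in\cO,\ t\le t_1 .
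\end{equation}

\subsubsection*{Step 3: neighbours on the near side of the bisector}
Choose coordinates with $\mu_1=0$ and $\mu_2=\Delta e$, where $\|e\|=1$. Define
\[
U=\{z:\ \Delta/2\le\langle z,e\rangle\le\Delta,\ \ 8\log n\le\|z\|^2\le s_0\},
\]
\[
B_t(z)=\{y:\ \|y-z\|^2\le t,\ \ \langle y,e\rangle\le\Delta/2\}.
\]
Since $\Delta\ge1$ and $d\ge9\log n$, a point of $\cC_2$ falls in $U$ with probability at least
\[
\PP\big(-1/2\le\langle\xi,e\rangle\le0\big)\,\PP\big(8d/9\le\chi^2_{d-1}\le d\big),
\]
which exceeds $1/12$ for large $n$. We claim that
\begin{equation}\label{cap}
\PP\big(\xi\in B_t(z)\big)\ge\tfrac14\Pi_t(s_0)\qquad\text{if }z\in U\text{ and }\Pi_t(s_0)\ge1/n .
\end{equation}
Write $\xi=gz/\|z\|+\xi'$ with $\xi'\perp z$. The event $\{\|\xi-z\|^2\le t,\ g\le\sqrt{2\log n}\}$ has probability at least $\Pi_t(s_0)-1/(2n)\ge\Pi_t(s_0)/2$. It is invariant under $\xi'\mapsto-\xi'$, so at least half of this probability remains if we also require $\langle\xi',e\rangle\le0$. In that case $\langle\xi,e\rangle\le\sqrt{2\log n}\,\Delta/\|z\|\le\Delta/2$. This proves \eqref{cap}.

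\subsubsection*{Step 4: separation is costly at every scale}
Let $\cE_t(Z)=\sum_{i\ne j}1_{\{D_{ij}\le t\}}(1-Z_{ij})$. We show that w.h.p., for every separating $Z\in\cM$,
\begin{equation}\label{neck}
\cE_t(Z)\ge c_1n^2\,\Pi_t(s_0)\qquad\text{whenever }n\Pi_t(s_0)\ge1/\delta,
\end{equation}
where $c_1>0$ depends only on $\alpha$. The idea is to join the two clusters by paths of length two. Nothing needs to be known about $Z$ at the middle point of such a path.

Let $m=\lceil\alpha n/15\rceil$ and fix $J_0\subset\cC_1$ of size $m$. For $i\in\cC_2$ put $z_i=x_i$. For $i\in\cC_1\setminus J_0$ let $z_i$ be the mirror image of $x_i$ in the hyperplane $\langle\cdot,e\rangle=\Delta/2$. All the $z_i$ have law $\mathcal N(\mu_2,I_d)$. W.h.p.\ each of $\cC_1\setminus J_0$ and $\cC_2$ contains at least $m$ indices with $z_i\in U$. Let $J_1$ and $J_2$ consist of the first $m$ of them, and condition on these two sets. The $z_i$, $i\in J_1\cup J_2$, are then i.i.d.\ and independent of $(x_j)_{j\in J_0}$.

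Fix $t$ with $n\Pi_t(s_0)\ge1/\delta$, and put $\pi=\Pi_t(s_0)/4$. For $i\in J_1\cup J_2$ and $j\in J_0$ let
\[
w_{ij}=\frac{\pi}{\PP(\xi\in B_t(z_i)\mid z_i)}\,1_{\{x_j\in B_t(z_i)\}} .
\]
Then $\EE(w_{ij}\mid z_i)=\pi$. Moreover $w_{ij}\le1_{\{D_{ij}\le t\}}$, by \eqref{cap} and because $\langle x_j,e\rangle\le\Delta/2$ implies $\|x_i-x_j\|\le\|z_i-x_j\|$. Define
\[
Y_i=\sum_{j\in J_0}w_{ij},\qquad X_j^l=\sum_{i\in J_l}w_{ij},\qquad
\Xi=\sum_{i\in J_1\cup J_2}|Y_i-m\pi|+\sum_{j\in J_0}|X_j^1-X_j^2| .
\]
Conditioning on $z_i$ gives $\EE(Y_i-m\pi)^2\le m\pi$. Given $x_j$, the variables $X_j^1$ and $X_j^2$ are sums of i.i.d.\ terms with the same law, so $\EE(X_j^1-X_j^2)^2\le2m\pi$. Hence $\EE\,\Xi\le4m\sqrt{m\pi}$, and
\begin{equation}\label{fluct}
\PP(\Xi>m^2\pi/2)\le8/\sqrt{m\pi}.
\end{equation}

Suppose that $\Xi\le m^2\pi/2$, and let $Z$ be separating, with exceptional set $T$. Then $|T|\le m/8$, and $\|u_i-u_{i'}\|\ge1$ for $i\in J_1\setminus T$ and $i'\in J_2\setminus T$. So for each $j\in J_0$ there is $l\in\{1,2\}$ such that $\|u_i-u_j\|\ge1/2$, that is $1-Z_{ij}\ge1/8$, for all $i\in J_l\setminus T$. Using $2\min(X,X')=X+X'-|X-X'|$, we obtain
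\begin{align*}
8\,\cE_t(Z)&\ge\sum_{j\in J_0}\min(X_j^1,X_j^2)-\sum_{i\in T\cap(J_1\cup J_2)}Y_i\\
&\ge\Big(m^2\pi-\frac\Xi2\Big)-\Big(\frac{m^2\pi}8+\Xi\Big)\ \ge\ \frac{m^2\pi}8 .
\end{align*}
Apply this at the levels $t$ where $n\Pi_t(s_0)=2^r/\delta<n$, $r=0,1,\dots$. The bounds \eqref{fluct} sum to $O(\sqrt\delta)=o(1)$. Since $\cE_t(Z)$ is nondecreasing in $t$, the remaining levels cost only a factor $2$. This proves \eqref{neck}.

\subsubsection*{Step 5: conclusion}
Let $Z$ be a separating solution for $f\in\cF_a$. Put $\cE=\sum_{i\ne j}W_{ij}(1-Z_{ij})$ and $\Gamma=F(t_0)-F(t_1)>0$. By \eqref{neck},
\begin{equation}\label{bulk}
\cE\ge\Gamma\,\cE_{t_0}(Z)\ge c_1\Gamma n^2/2 .
\end{equation}
We have $F(t)=G(t^b)$ with $b=a/2\ge1$. Since $G$ is convex and $\EE D_{ij}\le t_1$,
\[
\frac{V_{ij}}\Gamma\le\frac{(D_{ij}^b-t_1^b)_+}{t_1^b-t_0^b}\le\Big(\frac{D_{ij}}{t_0}\Big)^{b-1}\frac{|D_{ij}-\EE D_{ij}|}{M\sqrt d}.
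\]
The last expression does not involve $f$. Its mean is $O(1/M)$, because $D_{ij}/t_0$ has bounded moments and $\mathrm{Var}\,D_{ij}\le16d$. So w.h.p.\ its sum over $i\ne j$ is at most $n^2/\sqrt M$, and \eqref{bulk} gives $\sum_{i\ne j}V_{ij}\le\cE/2$. Taking $Z'=1_{n\times n}$ in \eqref{merge} now yields
\begin{equation}\label{price}
\beta\ge\cE/(2n^2)>0 .
\end{equation}

Let $i\in\cO$ and $t\le t_1$. If $\deg_t(i)\ge1$, then $n\Pi_t(s_0)\ge1/\delta$ by \eqref{degree}, so \eqref{neck} applies. In every case, therefore, $\deg_t(i)\le\delta\,\cE_t(Z)/(c_1n)$. Integrating as in \eqref{layer} gives $\sum_{j\ne i}W_{ij}\le\delta\cE/(c_1n)$. By \eqref{shed} and \eqref{price}, $\sum_{j\ne i}Z_{ij}\le2\delta n/c_1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
By passing to subsequences, it is enough to treat two cases. Let $\bar\Phi$ be the standard Gaussian tail function.

If $\Delta<1$ or $\Delta^2\ge x_*d$, then $\bar\Phi(\Delta/2)\ge ce^{-(1+\varepsilon/2)R}$. In particular $n\bar\Phi(\Delta/2)\to\infty$, and Lemma~\ref{lem:info} gives the result.

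Otherwise $1\le\Delta^2\le d$, $R=H$ and $d\ge9\log n$. Choose $M\to\infty$ with $M^2=o(\min(\omega_n,\log n))$. Lemma~\ref{lem:tail} gives $p\ge\exp(-(1+\varepsilon/2)R-CM^2)$, so $np\to\infty$ and Proposition~\ref{prop} applies. Suppose that $\err(\widehat Z)\le\alpha/120$, and let $T$ attain the minimum in the definition of $\err$. Then $\widehat Z$ is separating. Every $i\notin T$ has $\sum_{j\ne i}\widehat Z_{ij}\ge\alpha n/3$, so $\cO\subset T$ for large $n$. Hence $\err(\widehat Z)\ge\min(\alpha/120,p/2)$ w.h.p., which implies the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Put $\kappa=L/\Delta^2$, $q=e^{-L}$ and $\delta=\varepsilon/3$, so that $q\le e^{-L\delta}\le\alpha/2000$. Since $R\le\Delta^4/(4d)$, we have $\kappa^2d\to0$. Multiplying $A$ by a constant, we may take $A_{ij}=\exp(-\kappa(D_{ij}-2d))$.

\subsubsection*{Step 1: regular points}
Let $v_{il}=(\|x_i-\mu_l\|^2-d)/\Delta^2$. Call $i\in\cC_k$ \emph{regular} if
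\[
-1\le v_{ik}\le1-\delta\qquad\text{and}\qquad v_{il}\ge v_{ik}+\delta\quad\text{for all }l\ne k .
\]
By (A3), the first condition fails with probability at most $2e^{-(1-\delta)^2H}$. For each $l$, the second fails with probability at most $\bar\Phi((1-\delta)\Delta/2)\le e^{-(1-\delta)^2\Delta^2/8}$. By Markov's inequality, w.h.p.\ at most $ne^{-(1-\varepsilon)R}$ points are irregular. We show that the rounding is correct on all pairs of regular points.

\subsubsection*{Step 2: approximation of the affinities}
We use the identity $\EE\,e^{-s\|x-\xi\|^2}=(1+2s)^{-d/2}\exp(-s\|x\|^2/(1+2s))$. For $j\in\cC_l\setminus\{i\}$ and $r=1,\dots,4$, it gives
\[
\EE(A_{ij}^r\mid x_i)=\exp\Big(O(\kappa^2d)-\frac{rLv_{il}}{1+2r\kappa}\Big)=e^{-rLv_{il}}+o(1),
\]
uniformly in $v_{il}\ge-1$. Given a regular $x_i$, the variables $|A_{ij}-e^{-Lv_{ik_j}}|$ are thus independent, with fourth moments $o(1)$. Their centred sum has fourth moment $o(n^2)$, so it exceeds $n^{3/4}$ with probability $o(1/n)$. Hence w.h.p.
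\begin{equation}\label{rows}
\max_{i\text{ regular}}\ \sum_{j\ne i}\big|A_{ij}-e^{-Lv_{ik_j}}\big|=o(n).
\end{equation}
Let $Q_{ij}=\exp(-\kappa\|\mu_{k_i}-\mu_{k_j}\|^2)$, which equals $1$ within clusters and is at most $q$ across them. The same identity, applied to $x_i-x_j$, gives $\EE A_{ij}^r=Q_{ij}^r+o(1)$ for $r=1,2$. So w.h.p.
\begin{equation}\label{global}
\sum_{i\ne j}|A_{ij}-Q_{ij}|=o(n^2).
\end{equation}

\subsubsection*{Step 3: the excess mass keeps the multiplier small}
Let $Z$ be a solution and $s=\sum_{k_i=k_j}(1-Z_{ij})$. The mass constraint gives $\sum_{k_i\ne k_j}Z_{ij}=s+\eta n^2$. Taking $Z'=1_{n\times n}$ in \eqref{opt} shows that $\theta\ge0$. Taking $Z'=\bar Z$ and using \eqref{global}, we get
\[
\theta\eta n^2\le\langle A,Z-\bar Z\rangle\le-s+q(s+\eta n^2)+o(n^2).
\]
For large $n$ this gives $\theta\le2q$ and $s\le3q\eta n^2$. Therefore $\|Z-\bar Z\|_1=2s+\eta n^2\le1.1\,\eta n^2$, and $\gamma\le0.011$ in Lemma~\ref{lem:round}.

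\subsubsection*{Step 4: each regular point follows its cluster}
Let $i\in\cC_k$ be regular, and put $\psi=\sum_{j\ne i}(A_{ij}-\theta)u_j$. Replacing $u_i$ by any $u_j$ keeps the Gram matrix in $\cM$, so \eqref{opt} gives $\langle\psi,u_j-u_i\rangle\le0$. Averaging over $j\in\cC_k$ yields $\langle\psi,\bar u_k-u_i\rangle\le0$.

Put $\rho=e^{-Lv_{ik}}$. By regularity, $q\le e^{-L\delta}\rho$, and $e^{-Lv_{il}}\le e^{-L\delta}\rho$ for $l\ne k$. So \eqref{rows} gives
\[
\|\psi-n_k\rho\,\bar u_k\|\le\theta n+e^{-L\delta}\rho n+o(n)\le4e^{-L\delta}\rho n .
\]
It follows that $\langle\bar u_k,\bar u_k-u_i\rangle\le8e^{-L\delta}/\alpha\le0.004$. Hence
\[
\|u_i-\bar u_k\|^2=1-\|\bar u_k\|^2+2\langle\bar u_k,\bar u_k-u_i\rangle\le0.019<1/49,
\]
and Lemma~\ref{lem:round} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mono}}

\subsubsection*{Step 1: expansion of the distances}
Let $\Lambda=\sqrt{d\log n}$ and
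\[
\tau_{ij}=\frac{D_{ij}-2d}\Lambda,\qquad g_i=\frac{\|\xi_i\|^2-d}\Lambda,\qquad
y_{ij}=-\frac{2d}\Lambda\,\frac{\langle\xi_i,\xi_j\rangle}{\|\xi_i\|\,\|\xi_j\|}.
\]
By rotation invariance, the $y_{ij}$ with $i<j$ are pairwise independent, and their family is independent of $(g_i)$. By (A4), for fixed $x>0$,
\begin{equation}\label{md}
\PP(\pm g_i\ge x)=n^{-x^2/4+o(1)},\qquad\PP(\pm y_{ij}\ge x)=n^{-x^2/8+o(1)} .
\end{equation}
Consequently $\PP(\pm(g_j+y_{ij})\ge x)=n^{-x^2/12+o(1)}$. W.h.p.\ all the $g_i$ and $y_{ij}$ are $O(1)$, and all the $\langle\mu_k-\mu_l,\xi_i\rangle$ are $O(\Delta\sqrt{\log n})=o(\Lambda)$. Expanding the square gives, uniformly in $i\ne j$,
\begin{equation}\label{expand}
\tau_{ij}=g_i+g_j+y_{ij}+\frac{\Delta^2}\Lambda1_{\{k_i\ne k_j\}}+o(1).
\end{equation}

\subsubsection*{Step 2: counting pairs}
Assume $\Delta^2\le\Lambda/5$. Let $S=\{i:g_i\le1/5\}$, and let $i_0$ be the first index with $g_{i_0}\ge1.95$. W.h.p.\ $i_0$ exists and $|S|=n-o(n)$. Among ordered pairs of distinct points, let $P_1$ consist of those inside $S$, and $P_2$ of all the others. Let $P_1'\subset P_1$ consist of the pairs with different labels, and $P_2'\subset P_2$ of the pairs with equal labels. Let $P_0$ consist of the pairs $(i_0,j)$.

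Write $N_t^-(P)$ and $N_t^+(P)$ for the numbers of pairs in $P$ with $\tau_{ij}\le t$ and $\tau_{ij}\ge t$. For fixed $t$, the following hold w.h.p.\ up to factors $n^{o(1)}$. The two lower bounds are asserted only when their exponents are positive.
\begin{align*}
t\le1.9:\qquad&N_t^-(P_1')\ge n^{2-(1/5-t)_+^2/16},&&N_t^-(P_2)\le n^{2-1/100-(1/5-t)_+^2/12},\\
&&&nN_t^-(P_0)\le n^{2-(1.95-t)^2/12},\\
t\ge1.9:\qquad&N_t^+(P_2')\ge n^{2-t^2/16},&&N_t^+(P_1)\le n^{2-1/50-(t-3/5)^2/8}.
\end{align*}

The upper bounds follow from \eqref{md}, \eqref{expand} and Markov's inequality. For $P_0$, conditioning on $i_0$ multiplies the density of any other $g_j$ by at most $1+o(1)$. For $P_1$, the minimum of $g^2/4+g'^2/4+y^2/8$ subject to $g,g'\le1/5$ and $g+g'+y\ge t-1/5$ is attained at $g=g'=1/5$.

For the lower bounds, let $0<x<\sqrt{32}$ and fix a sign. Each cluster has $n^{1-x^2/64+o(1)}$ points with $\pm g_i\ge x/4$. By pairwise independence and Chebyshev's inequality, $n^{2-x^2/16+o(1)}$ pairs of such points in each block $\cC_k\times\cC_l$ have $\pm y_{ij}\ge x/2$. Take the minus sign and $x$ slightly above $(1/5-t)_+$ for $P_1'$. Take the plus sign and $x$ slightly above $t$ for $P_2'$.

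In each range of $t$, the exponent on the left exceeds those on the right by at least $1/4800$. In particular, where the left exponent is below half this gap, the counts on the right vanish. The counts are monotone in $t$ and the $\tau_{ij}$ are bounded. A finite grid therefore shows that w.h.p., for all $t$,
\begin{equation}\label{counts}
\begin{aligned}
N_t^-(P_2)+nN_t^-(P_0)&\le n^{-c}N_t^-(P_1')&&\text{if }t\le1.9,\\
N_t^+(P_1)&\le n^{-c}N_t^+(P_2')&&\text{if }t\ge1.9 .
\end{aligned}
\end{equation}

\subsubsection*{Proof of (i)}
Only finitely many values of $f$ matter, so we may assume that $f$ is continuous. Split the affinity at $t_1=2d+1.9\Lambda$, and write $W(P)$ and $V(P)$ for sums over $P$. By \eqref{layer} and \eqref{counts},
\[
W(P_2)+nW(P_0)\le n^{-c}W(P_1'),\qquad V(P_1)\le n^{-c}V(P_2').
\]
Also $W(P_1')>0$, because $f$ is strictly decreasing.

Suppose that a solution $Z$ has $\err(Z)=0$. Let $Z'\in\cM$ equal $1$ on $P_1$ and $0$ on $P_2$. The matrix $Z'-Z$ lies in $[0,1]$ on $P_1$ and in $[-1,0]$ on $P_2$. Its absolute value is at least $1/2$ on $P_1'\cup P_2'$. So the left side of \eqref{merge} is at least
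\[
\tfrac12W(P_1')-W(P_2)-V(P_1)+\tfrac12V(P_2')\ge\tfrac14W(P_1').
\]
The sum on the right side of \eqref{merge} lies in $(0,n^2]$, since $|P_2|=o(n^2)$ and $|P_1'|\ge cn^2$. Hence $\beta\ge W(P_1')/(4n^2)$. Now \eqref{shed} gives $\sum_{j\ne i_0}Z_{i_0j}\le4n^{1-c}$, which contradicts $\err(Z)=0$.

\subsubsection*{Proof of (ii)}
For each $i$, the sample $(g_j+y_{ij})_{j\in\cC_1\setminus\{i\}}$ is i.i.d.\ and independent of $g_i$. For fixed $x>0$, w.h.p.\ the proportion of this sample above $x$ is $n^{-x^2/12+o(1)}$ if $x^2<12$, and zero if $x^2>12$. The same holds below $-x$. So with probability $1-o(1)$, its empirical quantile function is uniformly within $\varepsilon/8$ of a deterministic function that does not depend on $i$. Call $i$ \emph{typical} in that case.

By \eqref{md} and Markov's inequality, w.h.p.\ there are typical points $i\in\cC_1$ with $g_i\ge2-\varepsilon/4$ and $i'\in\cC_2$ with $g_{i'}\le-2+\varepsilon/4$. By \eqref{expand}, every quantile of $(\tau_{ij})_{j\in\cC_1\setminus\{i\}}$ exceeds the corresponding quantile of $(\tau_{i'j})_{j\in\cC_1}$ by at least $\varepsilon/4-o(1)$. So for every strictly decreasing $f$,
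\[
\frac1{n_1-1}\sum_{j\in\cC_1\setminus\{i\}}A_{ij}<\frac1{n_1}\sum_{j\in\cC_1}A_{i'j}.
\]
Suppose that $\bar Z$ is a solution, and apply \eqref{opt}. Making $u_i$ orthogonal to all the other vectors shows that the left side is at least $\theta$. Replacing $u_{i'}$ by $\cos\phi\,\bar u_2+\sin\phi\,\bar u_1$ and letting $\phi\downarrow0$ shows that the right side is at most $\theta$. This is a contradiction. \qed

\section{Explicit formul{\ae} for the threshold}\label{sec:formulae}
Solving $R(d,\Delta_*)=\log n$ gives
\[
\Delta_*^2=\max\Big\{8\log n,\ d\,\varphi^{-1}\Big(\frac{2\log n}d\Big)\Big\}.
\]
\begin{itemize}
\item If $d\le(8/x_*)\log n\approx10.9\log n$, then $\Delta_*^2=8\log n$. This is the information-theoretic threshold.
\item If $d=c\log n$ with $c>8/x_*$, then $\Delta_*^2/\log n$ is a constant larger than $8$. It is about $10.3$ for $c=20$ and $21.4$ for $c=100$.
\item If $d\gg\log n$, then $\Delta_*^2\sim2\sqrt{d\log n}$. For $d=n$ this is $2\sqrt{n\log n}$, whereas the threshold of the $K$-means relaxation is still $(8+o(1))\log n$ \cite{CY}.
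\end{itemize}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\varphi$ is convex and $\varphi(0)=0$, the ratio $R/\Delta^2$ is nondecreasing in $\Delta$. If $\Delta\ge(1+\varepsilon)\Delta_*$, then $R\ge(1+\varepsilon)^2\log n$. Theorem~\ref{thm:upper} with $\varepsilon/2$ gives $\err(\widehat Z)<1/n$, so $\err(\widehat Z)=0$.

If $\Delta\le(1-\varepsilon)\Delta_*$, then $R\le(1-\varepsilon)^2\log n$. For $d\ge9\log n$, Theorem~\ref{thm:lower} gives $\err(\widehat Z)>0$. For $d<9\log n$ we have $\Delta_*^2=8\log n$, so $n\bar\Phi(\Delta/2)\to\infty$ and Lemma~\ref{lem:info} applies.
\end{proof}

\section{Conclusions}
With a good tuning, the method of \cite{CDF} has the optimal error exponent whenever $\Delta^2\ge x_*d$. In high dimension it is limited by the fluctuations of the norms $\|\xi_i\|$, and no affinity in $\cF_a$ or rule for selecting $\lambda$ removes this limit. The lower bounds concern the output of \eqref{SDP}. They do not apply to procedures that reduce the dimension beforehand or reassign points afterwards.

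Three questions remain. We have not proved that the exponent $R$ is optimal when $\Delta^2/x_*<d<9\log n$, although the exact recovery threshold is settled for all $d$. We do not know the best exponent when $\lambda$ must equal $\lambda_0$. Finally, for arbitrary strictly decreasing affinities, the constant in front of $\sqrt{d\log n}$ is only shown to lie between $1/5$ and $2$.

\appendix
\section{Distributional inequalities}\label{app:tools}
We use the following classical facts.
\begin{itemize}
\item[(A1)] The noncentral $\chi^2_d$ laws have a monotone likelihood ratio in the noncentrality \cite{Ka}. Hence $\Pi_t(s)$ is nonincreasing in $s$, and $\Pi_t(s')/\Pi_t(s)$ is nondecreasing in $t>0$ when $s'>s$.
\item[(A2)] (Daniels \cite{Da}.) Let $\widehat\Psi$ be the empirical distribution function of an i.i.d.\ sample with continuous distribution function $\Psi$. Then $\PP(\widehat\Psi(t)>M\Psi(t)\text{ for some }t)\le1/M$.
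\item[(A3)] Chernoff's method gives $\PP(\chi^2_d\ge d(1+x))\le e^{-d\varphi(x)/2}$ and $\PP(\chi^2_d\le d(1-x))\le e^{-dx^2/4}$ for $x>0$. The function $\varphi(x)/x^2=\int_0^1s(1+sx)^{-1}\mathrm ds$ decreases from $1/2$, and exceeds $1/4$ on $(0,1]$.
\item[(A4)] Let $x\to\infty$ with $x=o(\sqrt d)$. Let $X$ be either $(\chi^2_d-d)/\sqrt{2d}$, or $\sqrt d$ times a coordinate of a uniform unit vector in $\mathbb R^d$. Then $\log\PP(\pm X\ge x)\sim-x^2/2$. This follows from the explicit densities and Stirling's formula.
\end{itemize}

\begin{lemma}\label{lem:tail}
If $\Delta^2\le d$ and $1\le M=o(\sqrt d)$, then for large $n$ the probability \eqref{defp} satisfies $p\ge\exp(-H-CM(\sqrt H+M))$.
\end{lemma}
\begin{proof}
Let $d'=d-K+1$, $x_0=\Delta^2/d$ and $s_1=d+\Delta^2+3M\sqrt d$. Define $x$ by $d'(1+x)=s_1+10\sqrt d$. Then $x_0\le x\le x_0+CM/\sqrt d\le2$. By Chebyshev's inequality, $(1+x)\chi^2_{d'}$ lies in $[s_1,s_1+20\sqrt d]$ with probability at least $1/2$. At a point $y$ of this interval, the density of $\chi^2_{d'}$ divided by that of $(1+x)\chi^2_{d'}$ is
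\[
(1+x)^{d'/2}\exp\Big(-\frac{xy}{2(1+x)}\Big)\ge\exp\Big(-\frac d2\varphi(x)-5x\sqrt d\Big).
\]
Conclude with $\varphi(x)\le\varphi(x_0)+x(x-x_0)$ and $x_0\sqrt d\le\sqrt{8H}$.
\end{proof}

\section{The information-theoretic bound}\label{app:info}
The following bound is standard; compare \cite{LZ,Nd}. We include a proof for the loss $\err$.

\begin{lemma}\label{lem:info}
Assume $n\bar\Phi(\Delta/2)\to\infty$. Any matrix $\widehat Z$ computed from the data, the means and the cluster sizes satisfies $\err(\widehat Z)\ge c\,\bar\Phi(\Delta/2)$ w.h.p.
\end{lemma}
\begin{proof}
Let $\|\mu_1-\mu_2\|=\Delta$ and $\rho=\bar\Phi(\Delta/2)\le1/2$. The minimum of the two densities has integral $2\rho$. So each of the two laws is a mixture that gives weight $\rho$ to a common law. Let $\mathcal A$ be the set of points drawn from the common law, and $N=|\mathcal A|$. W.h.p.\ $|\mathcal A\cap\cC_k|=(1+o(1))\rho n_k$ for $k=1,2$.

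Condition on the data, on $\mathcal A$ and on the labels outside $\mathcal A$. The labels on $\mathcal A$ are then uniform among $\binom N{|\mathcal A\cap\cC_1|}\ge2^{\alpha N/2}$ possibilities. Two possibilities for which $\err(\widehat Z)\le cN/n$ induce the same partition outside a set of at most $2cN$ points. For small $c$, some point of $\cC_1\setminus\mathcal A$ lies outside this set, so the two labellings agree outside it. Hence there are at most $\sum_{j\le2cN}\binom Nj\le2^{\alpha N/4}$ such possibilities, again for small $c$. Since $N\ge\alpha\rho n\to\infty$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} S.~Arora and R.~Kannan, \emph{Learning mixtures of separated nonspherical Gaussians}, Ann. Appl. Probab. \textbf{15} (2005).
\bibitem{CY2} J.~Chen and Y.~Yang, \emph{Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components}, arXiv:2612.33677 (2026).
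\bibitem{CY} X.~Chen and Y.~Yang, \emph{Cutoff for exact recovery of Gaussian mixture models}, arXiv:2001.01194 (2020).
\bibitem{CDF} S.~Chr\'etien, C.~Dombry and A.~Faivre, \emph{A Semi-Definite Programming approach to low dimensional embedding for unsupervised clustering}, arXiv:1606.09190 (2016).
\bibitem{Da} H.~E. Daniels, \emph{The statistical theory of the strength of bundles of threads.~I}, Proc. Roy. Soc. London A \textbf{183} (1945).
\bibitem{FC} Y.~Fei and Y.~Chen, \emph{Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model}, arXiv:1803.06510 (2018).
\bibitem{GiV} C.~Giraud and N.~Verzelen, \emph{Partial recovery bounds for clustering with the relaxed $K$-means}, Math. Stat. Learn. \textbf{1} (2018).
\bibitem{GV} O.~Gu\'edon and R.~Vershynin, \emph{Community detection in sparse networks via Grothendieck's inequality}, Probab. Theory Related Fields \textbf{165} (2016).
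\bibitem{GFL} S.~Guo, E.~X. Fang and J.~Lu, \emph{Tightness and error exponents of SDP with logarithmically many communities}, arXiv:2610.09303 (2026).
\bibitem{HWX} B.~Hajek, Y.~Wu and J.~Xu, \emph{Semidefinite programs for exact recovery of a hidden community}, Conference on Learning Theory, 2016.
\bibitem{Ka} S.~Karlin, \emph{Total positivity}, Stanford University Press, 1968.
\bibitem{LZ} Y.~Lu and H.~H. Zhou, \emph{Statistical and computational guarantees of Lloyd's algorithm and its variants}, arXiv:1612.02099 (2016).
\bibitem{LBB} U.~von Luxburg, M.~Belkin and O.~Bousquet, \emph{Consistency of spectral clustering}, Ann. Statist. \textbf{36} (2008).
\bibitem{Nd} M.~Ndaoud, \emph{Sharp optimal recovery in the two component Gaussian mixture model}, Ann. Statist. \textbf{50} (2022).
\bibitem{Sch} I.~J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. \textbf{39} (1938).
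\bibitem{SSH} P.~R. Srivastava, P.~Sarkar and G.~A. Hanasusanto, \emph{A robust spectral clustering algorithm for sub-Gaussian mixture models with outliers}, arXiv:1912.07546 (2019).
\bibitem{VG} L.~C. Vankadara and D.~Ghoshdastidar, \emph{On the optimality of kernels for high-dimensional clustering}, arXiv:1912.00458 (2019).
\bibitem{YS} B.~Yan and P.~Sarkar, \emph{On robustness of kernel clustering}, arXiv:1606.01869 (2016).
\end{thebibliography}
\end{document}
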